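# The Convergence Rate of Residual Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual belief propagation (RBP) always updates the message that would change the most. Elidan, McGraw and Koller (2006) derived it from an analysis of max-norm contractions, which gives a convergence rate for round-robin schedules but none for RBP itself. We determine whether RBP inherits that rate when messages are compared in the log-ratio norm. Let $M$ be the number of messages and $1-1/H$ the contraction factor. On pairwise models, RBP halves its largest residual within $\lceil 2MH\rceil$ updates, and the resulting rate is optimal among all schedules up to a constant. RBP also remains polynomial on pairwise models under the weaker spectral condition of Mooij and Kappen. With higher-order factors the guarantee fails. We construct binary models with $M,H\le k^{O(1)}$ on which every round-robin schedule converges in polynomial time, while RBP needs at least $2^k$ updates. Finally, discounting the priority of frequently updated messages restores the round-robin bound on all contractive models, up to a factor $O(\log 2H)$.

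## 1 Introduction

Belief propagation (BP) (Pearl, 1988) approximates the marginals of a graphical model by passing messages until they reach a fixed point. On a graph with cycles, its running time depends heavily on the order of the updates.

This order can be static or dynamic. A static schedule sweeps through all messages repeatedly, while a dynamic schedule chooses each update from the current messages. The standard dynamic schedule is *residual belief propagation* (RBP) (Elidan et al., 2006), which updates the message that differs most from its recomputed value. It often beats static schedules in experiments, and it underlies methods for parallel inference (Gonzalez et al., 2009; Aksenov et al., 2020) and decoding (Vila Casado et al., 2007).

The theory behind RBP assumes that the BP map is a contraction in the max-norm. Under this assumption, Elidan et al. (2006) bound the rate of round-robin schedules. They then propose RBP as a greedy way to reduce a bound on the distance to the fixed point. Their rate does not apply to RBP, which may leave a message untouched for a very long time. This leaves a basic question: *when BP is a contraction, is RBP guaranteed to be about as fast as a round-robin schedule?* We show that it is for pairwise models, and that it can be exponentially slower otherwise.

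In a pairwise model, one fixed matrix bounds the influence of each message on every other. The total movement of the messages is then controlled by a sum over non-backtracking walks. A higher-order factor can instead switch between its inputs, so that one change upstream causes two changes downstream. The difficulty is to repeat this doubling while keeping BP contractive everywhere, because factors also send messages backward. We use the greedy rule itself to freeze all backward messages.

Our contributions are as follows.

- On contractive pairwise models, RBP matches the round-robin bound up to a constant (Theorem 6). No schedule does better in the worst case (Section 5).
- On pairwise models satisfying only the spectral condition of Mooij and Kappen (2007), RBP is polynomial in the number of messages and the inverse spectral gap (Theorem 8).
- On contractive models with higher-order factors, RBP can need $\exp((MH)^{\Omega(1)})$ updates, whatever the tie-breaking (Theorem 9). We also give a general upper bound (Proposition 10) and a modified priority that is always efficient (Proposition 11).

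## 2 Related Work

**Convergence and scheduling of BP.** Ihler et al. (2005) and Mooij and Kappen (2007) give sufficient conditions for convergence, using the log-ratio norm adopted here. Elidan et al. (2006) treat asynchronous schedules through the theory of max-norm contractions (Bertsekas and Tsitsiklis, 1989). Sutton and McCallum (2007) replace residuals by cheaper estimates. Knoll et al. (2015) observe that RBP can keep updating the same messages, and divide each residual by an update count. Parallel versions of RBP have been analyzed on chains (Gonzalez et al., 2009) and trees (Aksenov et al., 2020). We know of no earlier polynomial upper bound or superpolynomial lower bound for RBP under the contraction assumption on graphs with cycles.

**Greedy relaxation.** RBP is a nonlinear form of the Gauss–Southwell method. Analyses of that method in optimization rely on a decreasing objective (Nutini et al., 2015). For nonsymmetric linear systems, Frommer and Szyld (2023) use a weighted $\ell_1$ norm of the residual, and our Lemma 5 is a direct nonlinear version of their argument. Chen and Xia (2026) bound the number of Gauss–Southwell flips for absolute value equations by an argument over time windows. Proposition 10 uses an argument of the same kind.

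**Ingredients of the lower bound.** An extra output transition caused by unequal delays is the classical *hazard* of asynchronous circuits (Unger, 1969). One of our factors is a variant of the matching constraint, whose contraction property is used by Williams and Lau (2014). Another is a cardinality factor (Tarlow et al., 2012) that acts as a Bernstein polynomial. We also use the standard reparameterization of a model by its messages (Wainwright et al., 2003).

## 3 Notations

We consider distributions over finitely many finite-valued variables,
$$p(x)\propto\prod_v e^{h_v(x_v)}\prod_f\psi_f(x_f),\qquad \psi_f>0 .$$
The model is *pairwise* if each factor $f$ contains exactly two variables. For each $v\in f$ there is a log-domain message $m_{f\to v}$, which is a function of $x_v$ defined up to an additive constant. We index the $M$ messages by $e$. The BP map $F$ is
$$F_{f\to v}(m)(x_v)=\ln\sum_{x_{f\setminus v}}\psi_f(x_f)\prod_{v'\in f\setminus v}e^{n_{v'\to f}(x_{v'})},\qquad n_{v\to f}=h_v+\sum_{g\ni v,\ g\ne f}m_{g\to v}.$$

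A message has the log-ratio norm $|m_e|=\max m_e-\min m_e$, and $\|m\|=\max_e|m_e|$. For a variable in $\{0,1\}$ we identify a message with its log-odds $m_e(1)-m_e(0)$, so that $|\cdot|$ is the absolute value. The uniform messages are $m=0$. We write $\rho(A)$ for the spectral radius of a matrix $A$ and $\mathbf 1$ for the all-ones vector.

**Definition 1.** The *residual* of message $e$ is $r_e(m)=|F_e(m)-m_e|$. The largest residual is $R(m)=\max_e r_e(m)$.

An *update* of $e$ replaces $m_e$ by $F_e(m)$. We write $m^t$ for the messages after $t$ updates, and $R_0=R(m^0)$.

## 4 The Convergence Rate of Residual Belief Propagation

We first state the contraction assumption and our measure of cost. We then describe the schedules and analyze them.

### 4.1 Inference settings

**Assumption 2.** There is $\gamma\in(0,1)$ such that $\|F(m)-F(m')\|\le\gamma\|m-m'\|$ for all $m,m'$. We put $H=1/(1-\gamma)$.

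Under Assumption 2, $F$ has a unique fixed point $m^*$, and no update increases $\|m-m^*\|$. The triangle inequality gives
$$\|m-m^*\|\le H\,R(m),\qquad R(m)\le2\|m-m^*\|.\tag{1}$$

**Definition 3.** The *update complexity* $T(\epsilon)$ of a run is the least $T$ such that $\|m^t-m^*\|\le\epsilon$ for all $t\ge T$.

In all upper bounds, $\epsilon$ is small enough that the logarithms are positive.

### 4.2 Scheduling algorithms

**Round-robin BP.** Each sweep updates every message once. A sweep multiplies $\|m-m^*\|$ by at most $\gamma$, so Eq. (1) gives the benchmark
$$T(\epsilon)\le M\,\lceil H\ln(HR_0/\epsilon)\rceil.\tag{2}$$

**Residual BP.** Each step updates a message that maximizes $r_e(m^t)$.

**Decayed residual BP.** Each step updates a message that maximizes $2^{-c_e}r_e(m^t)$, where $c_e$ is the number of earlier updates of $e$.

Ties are broken arbitrarily. Our first tool is a potential that decreases at every update.

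**Definition 4.** A nonnegative $M\times M$ matrix $A$ *dominates* $F$ if, for all $e,m,m'$,
$$|F_e(m)-F_e(m')|\le\sum_{e'}A_{ee'}|m_{e'}-m'_{e'}|.$$
When $\rho(A)<1$, we define $\chi=\mathbf 1^\top(I-A)^{-1}\mathbf 1$ and $\Phi(m)=\mathbf 1^\top(I-A)^{-1}r(m)$.

**Lemma 5 (Descent).** *Suppose $A$ dominates $F$ and $\rho(A)<1$. Then $F$ has a unique fixed point $m^*$, and*
$$\sum_e|m_e-m_e^*|\le\Phi(m)\le\chi R(m).$$
*An update of $e$ decreases $\Phi$ by at least $r_e(m)$.*

All proofs are in Appendix B.

### 4.3 Analysis of update complexity

**Pairwise models.** We view factors as edges and messages as directed edges. For an edge $f$, let
$$\tau_f=\tanh\Big(\tfrac14\max_{a,a',b,b'}\ln\frac{\psi_f(a,b)\,\psi_f(a',b')}{\psi_f(a,b')\,\psi_f(a',b)}\Big)\in[0,1).$$
By Birkhoff (1957), $\tau_f$ is the exact Lipschitz constant of the map $n\mapsto\ln\sum_b\psi_f(\cdot,b)e^{n(b)}$ in the log-ratio norm. It is the same in both directions of the edge. Hence $F$ is dominated by
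$$A_{ee'}=\begin{cases}\tau_e&\text{if $e'$ ends where $e$ starts and $e'$ is not the reverse of $e$,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 6 (Pairwise models under contraction).** *On a pairwise model satisfying Assumption 2, RBP has*
$$T(\epsilon)\le\lceil2MH\rceil\,\lceil\log_2(HR_0/\epsilon)\rceil .$$

This is the benchmark (2) up to a constant. The condition of Mooij and Kappen (2007) is weaker, since it asks only that $\rho(A)<1$ for the matrix (3). For general nonnegative matrices this gives no useful bound on $\chi$. A strictly triangular $0/1$ matrix has $\rho=0$, yet it can have $\chi=2^M-1$. The next lemma rules out such growth by using the fact that walks can be reversed.

**Lemma 7 (Growth of non-backtracking walks).** *Let $A$ be given by Eq. (3), with $\rho=\rho(A)<1$. Put $\lambda=\max\{\rho,1-1/M\}$. For every $\ell\ge1$, each entry of $A^\ell$ is at most $91\,\ell\sqrt M\,\lambda^\ell$.*

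**Theorem 8 (Pairwise models under the spectral condition).** *On a pairwise model with $\rho=\rho(A)<1$, RBP has*
$$T(\epsilon)\le\lceil\chi\ln(\chi R_0/\epsilon)\rceil,\qquad\text{where}\quad \chi\le92\,M^{5/2}\max\Big\{M,\frac1{1-\rho}\Big\}^2 .$$

**Higher-order models.** Without the pairwise structure, Assumption 2 implies no polynomial bound.

**Theorem 9 (Lower bound for RBP).** *There is an absolute constant $C$ such that, for every sufficiently large integer $k$, some model has the following properties.*

1. *Its variables are binary, and each lies in at most two factors. An update takes $k^{O(1)}$ arithmetic operations.*
2. *Assumption 2 holds, and $M,H\le k^C$. From uniform messages, $R_0\le16\ln k$.*
3. *Every run of RBP from uniform messages has $\|m^t-m^*\|>1$ for all $t<2^k$. The estimated marginal of one variable moves between $[0,0.01]$ and $[0.99,1]$ at least $2^{k-1}$ times.*

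By Eq. (2), every round-robin schedule solves this model in $k^{O(1)}\log(2/\epsilon)$ updates for $\epsilon\le1$. The next result shows that RBP does converge on every contractive model, and that a superpolynomial lower bound requires $H$ to grow.

**Proposition 10 (General upper bound).** *Under Assumption 2, RBP has*
$$T(\epsilon)\le\binom{M+D}{D}\lceil\log_2(HR_0/\epsilon)\rceil,\qquad D=\lceil H\ln(4H)\rceil .$$

The slow run in Theorem 9 updates some messages exponentially more often than others. A geometric version of the penalty of Knoll et al. (2015) prevents this, without knowledge of $H$.

**Proposition 11 (Decayed RBP).** *Under Assumption 2, decayed RBP has*
$$T(\epsilon)\le M\log_2(8H)\,\lceil2H\ln(HR_0/\epsilon)\rceil .$$

## 5 Examples

**Disjoint triangles.** Take $M/6$ disjoint triangles of binary variables, with $h=0$. Let $\psi_f$ equal $1+\gamma$ when its arguments agree and $1-\gamma$ otherwise. Start every message at $1$. Then Assumption 2 holds, $m^*=0$, and $HR_0\le\sinh1$.

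The messages form $M/3$ directed cycles. An update sets $\tanh(m_e/2)$ to $\gamma$ times the corresponding value of its predecessor. After $j$ updates on a cycle, all its messages therefore satisfy $\tanh(m_e/2)\ge\gamma^j\tanh(1/2)$. So every schedule has
$$T(\epsilon)\ge\tfrac13M(H-1)\ln(0.9/\epsilon).$$
For $H\ge2$ and $\epsilon\le1/2$, this matches Theorem 6 up to a constant.

**One stage of the hard model.** The model of Theorem 9 is a chain of $k$ stages. A stage has four control messages $u^\pm,y^\pm$ and two groups of messages called *buses*. When updated, bus $\pm$ takes the value $\max(u^\pm,y^\pm)$. The next stage reads the sign of the smaller bus.

The table follows one stage after its input changes sign. Values are in units of $2\ln k$, with small offsets omitted.

| Updated | Residual | $u^+$ | $y^+$ | bus $+$ | $u^-$ | $y^-$ | bus $-$ | Next stage reads |
|---|---|---|---|---|---|---|---|---|
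| (start) | | −4 | −5 | −4 | 4 | 1 | 4 | −1 |
| $u^+,u^-$, bus $+$ | 8 | 4 | −5 | 4 | −4 | 1 | 4 | +1 |
| $y^+,y^-$ | 6 | 4 | 1 | 4 | −4 | −5 | 4 | +1 |
| bus $-$ | 8 | 4 | 1 | 4 | −4 | −5 | −4 | −1 |

In the second row, bus $-$ has residual only $3$, so it waits. One change of the input thus produces two changes of the output. The offsets make RBP finish all later stages after each of these changes.

## 6 Concluding Remarks

In the log-ratio norm, max-norm contraction gives RBP the round-robin rate on pairwise models, but gives no polynomial rate in general. Our lower bound is exponential in a small power of the model size, which we have not optimized. It uses factors whose arity grows polynomially. Whether RBP is polynomial on contractive models of bounded arity at least three remains open. We also do not know the best exponents in Theorem 8.

# Appendix

## A Additional Discussions

**Uniform initialization.** Any initial messages $m^0$ can be made uniform. Define
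$$\psi'_f(x_f)=\psi_f(x_f)\prod_{v\in f}e^{-m^0_{f\to v}(x_v)},\qquad h'_v=h_v+\sum_{f\ni v}m^0_{f\to v}.$$
The distribution is unchanged, and substitution shows that the new BP map is $F'(m)=F(m+m^0)-m^0$. A run of the new model from $0$ therefore has the same residuals, errors and estimated marginals as the corresponding run of the old model from $m^0$. The contraction factor is also the same. In proving Theorem 9, we may thus choose $m^0$ freely.

## B Detailed Proofs

### Proof of Lemma 5

The vector $q=(I-A)^{-1}\mathbf 1\ge\mathbf 1$ satisfies $Aq=q-\mathbf 1$. So $F$ is a contraction in the norm $\max_e|m_e|/q_e$, and it has a unique fixed point.

Let $d_e=|m_e-m_e^*|$. The triangle inequality gives $d\le r+Ad$. Since $(I-A)^{-1}\ge0$, we get $d\le(I-A)^{-1}r$, and hence $\mathbf 1^\top d\le\Phi\le\chi R$.

Let $\delta_e$ be the $e$-th unit vector. An update of $e$ moves $m_e$ by $r_e$, so the new residual vector satisfies
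$$r'\le r-r_e\delta_e+r_eA\delta_e=r-r_e(I-A)\delta_e.$$
Multiplying by $\mathbf 1^\top(I-A)^{-1}$ gives $\Phi'\le\Phi-r_e$. ∎

### Proof of Theorem 6

Let $e$ be a message along the edge $f$ that starts at $v$. Suppose $v$ lies in $d\ge1$ other factors. For arbitrary $n,n'$, set the messages from those factors to $v$ equal to $(n-h_v)/d$ in $m$ and to $(n'-h_v)/d$ in $m'$. Let all other messages agree.

Then $\|m-m'\|=|n-n'|/d$. Since $\tau_f$ is the exact Lipschitz constant, Assumption 2 forces $d\tau_f\le\gamma$. Every row sum of $A$ is therefore at most $\gamma$, and $\chi\le MH$.

By Lemma 5, for every $t$,
$$\sum_{s\ge t}R(m^s)\le\Phi(m^t)\le MH\,R(m^t).$$
So within $\lceil2MH\rceil$ updates after time $t$, RBP reaches a point with $R\le R(m^t)/2$. After $\lceil\log_2(HR_0/\epsilon)\rceil$ such halvings, Eq. (1) gives error at most $\epsilon$. The error never increases afterwards. ∎

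### Proof of Lemma 7

A *walk* is a sequence of directed edges in which each edge starts where the previous one ends and is not its reverse. It is *closed* if this also holds from the last edge to the first. Its weight is the product of the $\tau$ values of its edges.

Each closed walk of length $j$ has weight at most $\rho^j$, because the diagonal entries of the nonnegative matrix $A^j$ are at most $\rho^j$. Together, the closed walks of length $j$ have weight $\operatorname{tr}A^j\le M\rho^j$.

If a walk repeats a directed edge, we can delete a closed walk from it and still have a walk. We repeat this until at most $M$ edges remain. Since $\tau\le1$ and $M\ge2$,
$$\text{a walk with $s$ edges has weight at most }\lambda^{s-M}\le4\lambda^s.\tag{4}$$

Fix an entry $Z=(A^\ell)_{ee'}>0$. It is the sum of $\operatorname{wt}(P)=\tau_{e_1}\cdots\tau_{e_\ell}$ over all walks $P=(e_0,\dots,e_\ell)$ with $e_0=e'$ and $e_\ell=e$. Draw two such walks $P,Q$ independently, with probabilities $\operatorname{wt}(\cdot)/Z$.

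Call a prefix *heavy* if $P$ starts with it with probability at least $1/4$, and *light* otherwise. There are at most four heavy prefixes of each length. If $P$ and $Q$ share a light prefix, they share the shortest light prefix of $P$. Given $P$, this has probability less than $1/4$. The same holds for suffixes. So with probability at least $1/2$, the longest common prefix $\pi$ and the longest common suffix $\sigma$ are both heavy.

We bound the sum of $\operatorname{wt}(P)\operatorname{wt}(Q)$ over this event. If $P=Q$, then $P$ is one of at most four heavy walks. By Eq. (4), these pairs contribute at most $64\lambda^{2\ell}$.

If $P\ne Q$, write $P=\pi P'\sigma$ and $Q=\pi Q'\sigma$. The walks $P',Q'$ have the same endpoints and the same length $j\ge1$, which is determined by $\pi$ and $\sigma$. Their first edges differ, and so do their last edges. Hence $P'$ followed by the reverse of $Q'$ is a closed walk of length $2j$.

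This closed walk determines $(P',Q')$, and reversal preserves weight. By Eq. (4), a fixed pair $(\pi,\sigma)$ therefore contributes at most
$$(16\lambda^{\ell-j})^2\,M\rho^{2j}\le256\,M\lambda^{2\ell}.$$
There are at most $16(\ell-1)^2$ such heavy pairs. Thus
$$Z^2/2\le64\lambda^{2\ell}+4096(\ell-1)^2M\lambda^{2\ell}\le4096\,\ell^2M\lambda^{2\ell},$$
which gives $Z\le91\,\ell\sqrt M\lambda^\ell$. ∎

### Proof of Theorem 8

Summing Lemma 7 over all entries and all $\ell$ gives
$$\chi\le M+91M^{5/2}\sum_{\ell\ge1}\ell\lambda^\ell\le92M^{5/2}(1-\lambda)^{-2}.$$
By Lemma 5, each RBP step lowers $\Phi$ by at least $R\ge\Phi/\chi$. Hence $\|m^t-m^*\|\le\Phi(m^t)\le\chi R_0e^{-t/\chi}$. ∎

### Proof of Theorem 9

All variables are binary and $h=0$. Each variable lies in at most two factors, so every input $n_{v\to f}$ is either a single message or $0$.

Let $c\ge1$ be an absolute integer constant, fixed in Lemma 12. For $1\le i\le k$, put
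$$W=2\ln k,\qquad a_i=4W-\frac ik,\qquad b_i=3W+\frac ik,$$
$$N=k^{2c},\qquad L=c+5,\qquad \nu=k^{-2(L+1)}.$$
Then $e^{-W}=\nu e^{LW}=k^{-2}$ and $Ne^{-LW}=e^{-5W}$. For large $k$,
$$3W<2b_1<\dots<2b_k<2a_k<\dots<2a_1,\tag{5}$$
and every gap in Eq. (5) is at least $2/k$.

#### Step 1: three kinds of factors

**Links.** A link joins two variables. It equals $1$ if they agree and $\nu$ otherwise. In each direction it maps an input $z$ to
$$\kappa(z)=\ln\frac{e^z+\nu}{1+\nu e^z}.$$
We have $0\le\kappa'\le\frac{1-\nu}{1+\nu}\le1-\nu$ and $|\kappa(z)-z|\le\nu e^{|z|}$. In particular, $|\kappa(z)-z|\le k^{-2}$ for $|z|\le LW$.

**Splitters.** A splitter has two left variables and $N$ right variables. Let $\psi^0$ be the indicator that the two sides contain the same number of ones and that this number is at most $1$. The splitter is
$$\psi(x)=\sum_{x'}\psi^0(x')\,\nu^{d(x,x')},$$
where $d$ is the Hamming distance. Its message to a variable $v$ is
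$$\kappa\Big(\ln\frac{S}{1+SS'}\Big).\tag{6}$$
Here $S$ is the sum of $e^{\kappa(n)}$ over the inputs $n$ on the side opposite to $v$. The quantity $S'$ is the same sum over the other inputs on the side of $v$.

The derivatives of $\ln\frac S{1+SS'}$ with respect to $\ln S$ and $\ln S'$ have absolute values summing to $1$. Log-sum-exp is $1$-Lipschitz in the max-norm. So every message of a splitter is $(1-\nu)$-Lipschitz in its inputs.

**Gates.** Let $\Theta_1\equiv1$. For $i\ge2$, start from the function $\min(\xi,\xi')/(a_i+\frac1{4k})$ clipped to $[-1,1]$. Convolve it with a fixed smooth probability density, rescaled to be supported in $[-\frac1{8k},\frac1{8k}]^2$. The result $\Theta_i:\mathbb R^2\to[-1,1]$ satisfies
$$|\partial_1\Theta_i|+|\partial_2\Theta_i|\le\frac1{a_i+\frac1{4k}},\qquad
\Theta_i(\xi,\xi')=\begin{cases}+1&\text{if }\min(\xi,\xi')\ge a_i+\frac1{2k},\\-1&\text{if }\min(\xi,\xi')\le-a_i-\frac1{2k}.\end{cases}\tag{7}$$
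It is also locally constant in each argument outside $[-4W-1,4W+1]$. Define
$$(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=(a_i\Theta_i,\ -a_i\Theta_i,\ b_i\Theta_i-2W,\ -b_i\Theta_i-2W).$$

Gate $i$ has four output variables $z=(z_1,\dots,z_4)$. For $i\ge2$, it also has two groups $x,x'\in\{0,1\}^N$ of input variables, with averages $\bar x,\bar x'$. The factor is $\psi=g_z(\bar x,\bar x')$, where
$$g_z(s,s')=\exp\sum_{j=1}^4z_j\,\varphi_j(\operatorname{logit}s,\operatorname{logit}s').$$
The local constancy of $\Theta_i$ makes $g_z$ extend smoothly to $[0,1]^2$. Gate $1$ has no input variables and sends constant messages.

Given inputs $n_v$ to a gate, put $p_v=1/(1+e^{-n_v})$. Let $\bar p,\bar p'$ be the averages of $p_v$ over the two input groups.

**Lemma 12.** *There is an absolute constant $c$ such that, for large $k$ and all inputs, the following hold. The message of a gate to $z_j$ is within $k^{-2}$ of $\varphi_j(\operatorname{logit}\bar p,\operatorname{logit}\bar p')$. Its messages to input variables are within $k^{-2}$ of $0$. All its messages are $(1-\nu)$-Lipschitz in the max-norm.*

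*Proof.* The functions $g_z$ and $1/g_z$, and the first and second derivatives of $g_z$, are bounded by some $K=k^{O(1)}$ that does not depend on $c$. Indeed, $|\varphi_j|=O(\ln k)$. The derivatives of $\Theta_i$ up to order two are $k^{O(1)}$, and so are those of the logit on the range where $\Theta_i$ varies.

For a function $G$ of the inputs $n$, let $\|G\|_*=\sup_n(|G|+\|\nabla G\|_1)$. If $G,G'\ge1/K$ and $\|G'\|_*=O(K)$, the identity $\nabla\ln G=\nabla G/G$ gives
$$\|\ln G-\ln G'\|_*=O(K^3)\,\|G-G'\|_*.\tag{8}$$

Regard the variables of the gate as independent Bernoulli$(p_v)$ variables. The message to a variable is $\ln\mathbb E\psi$ conditioned on that variable being $1$, minus the same quantity conditioned on its being $0$. Note that $0\le dp_v/dn_v\le1/4$.

*Messages to outputs.* For $\beta\in\{0,1\}$, let
$$G_\beta=\mathbb E[g_z(\bar x,\bar x')\mid z_j=\beta],\qquad G'_\beta=\mathbb E[g_z(\bar p,\bar p')\mid z_j=\beta].$$
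The averages $\bar x,\bar x'$ have variance at most $1/(4N)$, so $|G_\beta-G'_\beta|\le K/\sqrt N$. The same estimate, conditioned further on $z$, shows that their derivatives in the other three output probabilities differ by $O(K/\sqrt N)$.

For $v$ in the first input group, $\partial G_\beta/\partial p_v$ is the expectation of a first difference of $g_z$ with step $1/N$. Hence
$$\frac{\partial G_\beta}{\partial p_v}=\frac1N\,\mathbb E[\partial_1g_z(\bar p,\bar p')\mid z_j=\beta]+O(KN^{-3/2})=\frac{\partial G'_\beta}{\partial p_v}+O(KN^{-3/2}).$$
The second group is treated in the same way. Summing over all variables gives $\|G_\beta-G'_\beta\|_*=O(K/\sqrt N)$, and $\|G'_\beta\|_*=O(K)$.

Since $g_z$ is a product over the coordinates of $z$,
$$\ln G'_1-\ln G'_0=\varphi_j(\operatorname{logit}\bar p,\operatorname{logit}\bar p').$$
By Eq. (8), the true message is within $O(K^4/\sqrt N)$ of this function in $\|\cdot\|_*$.

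*Messages to inputs.* Let $G$ and $G'$ be the expectations of $\psi$ given that one input variable equals $1$ and $0$, respectively. Then $|G-G'|\le K/N$. The derivative of $G-G'$ in another input probability is an expected second difference, of size at most $K/N^2$. Its derivative in an output probability is at most $2K/N$ in size.

So $\|G-G'\|_*=O(K/N)$, and first differences give $\|G'\|_*=O(K)$. By Eq. (8), the message has $\|\cdot\|_*$-norm $O(K^4/N)$.

Now choose $c$ so that both errors are at most $k^{-2}$. It remains to bound the Lipschitz constant of an output message. By concavity of $p(1-p)$,
$$\|\nabla\operatorname{logit}\bar p\|_1=\frac{N^{-1}\sum_vp_v(1-p_v)}{\bar p(1-\bar p)}\le1 .$$
By Eq. (7) and $b_i<a_i$, the Lipschitz constant is at most
$$\frac{a_i}{a_i+\frac1{4k}}+k^{-2}\le1-\frac1{20Wk}+k^{-2}\le1-\nu$$
for large $k$. ∎

#### Step 2: the model

Stage $i$, for $1\le i\le k$, consists of gate $i$, two splitters labelled $+$ and $-$, and $2N$ wires.

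- The left variables of splitter $+$ are $z_1,z_3$. Those of splitter $-$ are $z_2,z_4$.
- Each right variable $v_0$ of a splitter starts a *wire* $v_0,v_1,\dots,v_L$. Consecutive variables of a wire are joined by links.
- For $i<k$, the ends $v_L$ of the $+$ wires and of the $-$ wires form the two input groups of gate $i+1$. For $i=k$, they lie in no further factor.

By Step 1, Assumption 2 holds with $H=1/\nu$, and $M=O(kN)$. Each factor depends on at most two sums of its variables and at most four further variables. An update can therefore be computed with $N^{O(1)}$ operations by convolving Bernoulli distributions. The reparameterization in Appendix A only adds unary terms, which preserves this. So property 1 and the bounds on $M,H$ hold.

A message is *forward* if it goes from a gate to an output, from a splitter to a right variable, or along a wire toward $v_L$. All other messages are *backward*. The messages from gate $i$ to $z_1,\dots,z_4$ are called $u_i^+,u_i^-,y_i^+,y_i^-$. *Bus* $\pm$ of stage $i$ is the set of forward messages into the variables of its $\pm$ wires.

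Each forward message of stage $i$ has two *nominal values*, indexed by a sign $\theta\in\{\pm1\}$. They are $\theta b_i-2W$ for $y_i^\pm$, and $\theta a_i$ for all others. We call them *high* for $\theta=1$ and *low* for $\theta=-1$. Stage $i$ is *at rest with sign $\theta$* if $u_i^+$, $y_i^+$ and bus $+$ have sign $\theta$, while $u_i^-$, $y_i^-$ and bus $-$ have sign $-\theta$.

Initially, every stage is at rest with sign $-1$, with exactly nominal values. The backward message into a wire variable $v_l$ is $-(L-l)W$. The backward messages from the splitters are $-5W$.

#### Step 3: the residuals

Suppose that all backward messages have their initial values, and that every forward message is within $1/(2k)$ of a nominal value. We call $F_e(m)$ the *target* of $e$. The following hold up to an error of $C_0k^{-2}$, for an absolute constant $C_0$.

**(a) Backward messages have residual at most $W$.** For a link, the input and the stored output differ by $W$. For a gate, the stored message is $0$ and Lemma 12 applies. For a splitter, Eq. (6) has $\ln S=-5W+O(k^{-2})$ and $S'=O(e^{4W})$. So $SS'=O(k^{-2})$, and the target is $-5W$.

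**(b) The forward target of a link is the preceding forward message.** This follows from the bound on $|\kappa(z)-z|$.

**(c) The forward targets of splitter $\pm$ are $\max(u_i^\pm,y_i^\pm)$.** In Eq. (6) we have $S=O(e^{4W})$ and $S'=O(e^{-5W})$, so $SS'=O(k^{-2})$. Every nominal value of $u_i^\pm$ is at distance at least $W$ from every nominal value of $y_i^\pm$. Hence $\ln S$ is within $O(k^{-2})$ of their maximum.

In nominal terms, the target is high if $u_i^\pm$ is high, and low if both inputs are low. If $u_i^\pm$ is low and $y_i^\pm$ is high, the target is $b_i-2W$. In that case, a high output has residual $a_i-b_i+2W\le3W$.

**(d) The target of each gate output lies between its two nominal values.** This follows from Lemma 12. Suppose in addition that the messages within each bus of stage $i-1$ have a common sign, and let $\theta$ be the smaller of the two signs. We then say that gate $i$ *reads* $\theta$. Gate $1$ always reads $+1$.

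The number $\operatorname{logit}\bar p$ lies between the smallest and largest input of its group, and $a_{i-1}=a_i+1/k$. So Eq. (7) gives $\Theta_i=\theta$ exactly. The targets of $u_i^\pm,y_i^\pm$ are then their nominal values with sign $\pm\theta$.

We next check that errors do not accumulate over time. Assign depth $1$ to gate outputs, and depth $l+2$ to the forward message into $v_l$. We maintain the invariant that a message of depth $d$ is within $C_0dk^{-2}$ of a nominal value.

In the run below, a gate output is updated only when the gate reads a sign. Its error is then at most $C_0k^{-2}$, regardless of the errors of its inputs. A bus message is updated only when its target is nominal, and (b) and (c) add at most $C_0k^{-2}$ to the error of its inputs. So the invariant is preserved.

Since $d\le L+2$, for large $k$ every residual stated below is accurate to within $1/(10k)$. This is much smaller than the gaps in Eq. (5), and we omit these errors from now on.

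#### Step 4: the run

**Lemma 13.** *Suppose that the invariant holds, that the backward messages have their initial values, and that:*

- *stage $i$ is at rest with sign $-\theta$, and gate $i$ reads $\theta$;*
- *all later stages are at rest with sign $-1$;*
- *all forward messages of earlier stages have residual at most $2b_i-1/k$.*

*Then RBP updates only forward messages of stages $i,\dots,k$ until stage $i$ is at rest with sign $\theta$ and all later stages are again at rest with sign $-1$. Meanwhile, each forward message of stage $k$ changes sign $2^{k-i}$ times.*

*Proof.* We use downward induction on $i$. For $i=k$, the references to stage $i+1$ below are omitted.

Updates of forward messages in stages $i,\dots,k$ do not change the residuals of forward messages in earlier stages. Until the process below ends, some message has residual at least $2b_i$. So by the hypothesis and (a), neither an earlier message nor a backward message is chosen.

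Exchanging the labels $\pm$ in stage $i$ if necessary, we may assume $\theta=1$. Thus $u_i^+,y_i^+$ and bus $+$ start low, while $u_i^-,y_i^-$ and bus $-$ start high.

*First change.* By (d), $u_i^\pm$ have residual $2a_i$ and $y_i^\pm$ have residual $2b_i$. Once $u_i^+$ is high, (b) and (c) show that the first low message on each unfinished $+$ wire has residual $2a_i$. The other messages of bus $+$ have residual $0$.

Since $y_i^-$ is still high, the residuals in bus $-$ stay at most $3W$. By (d), the residuals in later stages are at most $2a_{i+1}$, even while bus $+$ is only partly updated. By Eq. (5), RBP therefore changes the signs of $u_i^+$, $u_i^-$ and all of bus $+$, once each, before it updates anything else.

Both buses are now high, so gate $i+1$ reads $+1$. All forward residuals in stages $1,\dots,i$ are at most $2b_i=2b_{i+1}-2/k$. By induction, RBP brings stage $i+1$ to rest with sign $+1$, and all stages after it back to rest with sign $-1$.

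*Second change.* A stage at rest has one low bus, so the gate after it reads $-1$. Hence all forward residuals in stages after $i$ are now $0$. The largest residuals are those of $y_i^+$ and $y_i^-$.

Updating $y_i^+$ changes no nominal target, because $u_i^+$ is high. When $y_i^-$ is updated, both inputs of splitter $-$ are low, so its outputs have residual $2a_i$. As before, RBP then makes all of bus $-$ low before it updates anything else.

Gate $i+1$ now reads $-1$, while stage $i+1$ is at rest with sign $+1$. The forward residuals in stages $1,\dots,i$ are again at most $2b_i$. By induction, RBP brings all later stages to rest with sign $-1$. Finally, it updates $y_i^+$ if it has not done so already.

Stage $i$ is now at rest with sign $+1$, and each of its forward messages has changed sign once. For $i<k$ the induction hypothesis was applied twice, which gives the count $2^{k-i}$. ∎

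The initial messages satisfy Lemma 13 with $i=1$ and $\theta=1$. Their largest residual is $2a_1+O(k^{-2})\le8W=16\ln k$, which completes property 2.

The messages $u_k^+$ and $u_k^-$ alone account for $2^k$ updates. Every update in Lemma 13 has residual at least $6W$. By Eq. (1), $\|m^t-m^*\|\ge3W>1$ for all $t<2^k$.

The estimated log-odds of the last variable on a wire of stage $k$ equals its single incoming message. This message moves between approximately $-a_k$ and $a_k$ a total of $2^{k-1}$ times. Appendix A turns the initial messages into uniform ones, which proves property 3. ∎

### Proof of Proposition 10

Fix $\eta>0$, and call an update *large* if its residual exceeds $\eta$. A *window* is a finite block of consecutive updates. Its *diameter* is the largest distance between two message vectors occurring in it, including the first and the last.

Let $Q(j,l)$ be the supremum of the number of large updates over all windows that update at most $j$ distinct messages and have diameter at most $\eta\gamma^{-l}$. Clearly $Q(j,0)=0$.

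For $l\ge1$, take such a window and remove the first update of each message. Consider the block between the $i$-th removed update and the next one, or the end of the window. At most $i$ messages change in this block. Throughout the block, each of them holds a value $F_e(m)$ for some $m$ in the original window. So the block has diameter at most $\eta\gamma^{-(l-1)}$. Therefore
$$Q(j,l)\le\sum_{i=1}^j\big(1+Q(i,l-1)\big),$$
and induction gives $1+Q(j,l)\le\binom{j+l}{l}$.

Now start at any time $t$ with $R(m^t)>0$, and put $\eta=R(m^t)/2$. By Eq. (1), the rest of the run has diameter at most $4H\eta\le\eta\gamma^{-D}$. So within $\binom{M+D}{D}$ updates, RBP reaches a point with $R\le\eta$. We repeat this halving as in the proof of Theorem 6. ∎

### Proof of Proposition 11

We divide the run into rounds. Suppose a round starts with $\|m-m^*\|\le E$ and with all update counts at most $q$. Call $e$ *bad* if $|m_e-m_e^*|>(1-\frac1{2H})E$. The round ends when no message is bad.

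An updated message has error at most $\gamma E$, so it is not bad. Hence a bad message $e$ has not been updated in this round, and $c_e\le q$. It also has $r_e>E/(2H)$, so its priority exceeds $2^{-q}E/(2H)$.

By Eq. (1), all residuals are at most $2E$. While a bad message exists, the chosen message therefore has count less than $q+\log_2(4H)$. So the round ends after finitely many updates, with all counts at most $q+\log_2(8H)$ and with error at most $(1-\frac1{2H})E$.

We start from $E=HR_0$ and $q=0$. After $J=\lceil2H\ln(HR_0/\epsilon)\rceil$ rounds, the error is at most $\epsilon$. The total number of updates is $\sum_ec_e\le MJ\log_2(8H)$. ∎
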